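\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Characterization of Stable and Two-Point Distributions by Random Normalization of Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,X_1,X_2,\dots$ be independent identically distributed real random variables. We prove that $X_1+\dots+X_n$ is distributed as $\eps_nX$ for every $n$, with some finitely-valued $\eps_n\ge0$ independent of $X$, if and only if $X$ is strictly stable or has a symmetric two-point distribution. No symmetry, moment or smoothness condition is imposed, and the laws of the $\eps_n$ are not prescribed. No finite set of values of $n$ is sufficient. If the variance is finite, however, two multiplicatively independent values force $X$ to be normal or finitely-valued.
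\end{abstract}

\section{Characterization by random normalization of sums}

Let $X,X_1,X_2,\dots$ be independent identically distributed real random variables, and let $S_n=X_1+\dots+X_n$. Klebanov \cite{K} put forward the relation
\begin{equation}\label{main}
S_n\stackrel{d}{=}\eps_nX,\qquad \eps_n\ge0\ \text{ finitely-valued and independent of }X,
\end{equation}
with a single $n$ and a particular law of $\eps_n$, as a characteristic property of the symmetric two-point distribution. See also \cite{K2}, and \cite{Fd} for a version on groups. If $X=\pm a$ with equal probabilities, then \eqref{main} holds with $\eps_n$ distributed as $|S_n|/a$. With constant $\eps_n$, the same relation for all $n$ defines the strictly stable laws \cite[VI.1]{Fe}, among which we count the degenerate ones. We show that there are no other examples.

Two neighbouring theories should be mentioned. For fixed points of smoothing transforms \cite{DL,IM} the random coefficients stand in the sum, and not in front of the single variable. For weakly stable laws, whose study goes back to Kingman \cite{Ki} and Urbanik, every form $aX_1+bX_2$ is required to be a scale mixture of $X$. Misiewicz, Oleszkiewicz and Urbanik \cite{MOU} proved that a weakly stable law with an atom is degenerate or symmetric two-point. In \eqref{main} only the sums $S_n$ are available, and the discreteness assumption concerns the factor instead of $X$.

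Throughout, $f$ is the characteristic function of $X$, $\eps_1=1$, and $a_n$ is the largest value of $\eps_n$. Relation \eqref{main} says that $f$ solves
\begin{equation}\label{eq}
\varphi(t)^n=\E\varphi(\eps_nt),\quad t\ge0,\qquad \varphi(0)=1.
\end{equation}

\begin{thm}\label{T1}
Relation \eqref{main} holds for every $n\ge2$, with suitable $\eps_n$, if and only if $X$ is strictly stable or takes two values $-a$ and $a$ with equal probabilities.
\end{thm}

\begin{proof}
Sufficiency was noted above. Necessity follows from three theorems proved in the next sections. Let $X$ be non-degenerate. By Theorem \ref{Tform}, $\p(X=0)=0$ and, after a change of scale,
\[
f(t)=\Phi(-e^{i\theta}t^\alpha),\qquad t\ge0 .
\]
Here $0<\alpha\le2$, and $\Phi$ is an entire function with positive coefficients which is bounded on the negative axis and solves \eqref{eq} with the factors $\eps_n^\alpha$. Moreover, $\Phi(-\infty)=0$ unless $\theta=0$.

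Theorem \ref{Tent} leaves two possibilities. If $\Phi$ is an exponential, then $X$ is strictly stable. Otherwise $\Phi(-x^2)$ is a finite combination of cosines, and so returns arbitrarily close to $1$ as $x\to\infty$. Then $\theta=0$ and $f(t_j)\to1$ for some $t_j\to\infty$. For a characteristic function this implies $f(t_j+t)\to f(t)$. If $\alpha<2$, then $f'(t)\to0$ at infinity, and we would get $f\equiv1$. Hence $\alpha=2$, and $X$ is symmetric and finitely-valued. Theorem \ref{Tfin} completes the proof.
\end{proof}

Finitely many values of $n$ are not enough. Let $\p(X=0)=c$ and $\p(X=\pm1)=(1-c)/2$. Then \eqref{main} holds whenever $\p(S_n=0)\ge c$, with $\p(\eps_n=k)=\p(|S_n|=k)/(1-c)$ for $k\ge1$. As $c\to0$, the ratio $\p(S_n=0)/c$ tends to infinity for even $n$, and to $n2^{1-n}\binom{n-1}{(n-1)/2}\ge3/2$ for odd $n\ge3$.

Nor can ``finitely-valued'' be replaced by ``bounded''. If $X$ is uniform on $[-1,1]$, one may take for $\eps_n$ the length of a sum of $n$ independent uniform unit vectors in $\mathbb R^3$. For symmetric $X$ the restriction $\eps_n\ge0$ is immaterial. We do not treat signed factors for non-symmetric $X$.

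\section{Characterization of entire solutions}

Letters $c,C,\delta$ denote constants that may change from line to line.

\begin{lem}\label{growth}
Fix $n\ge2$. Let $\mathcal G$ be a subgroup of $(0,\infty)$ containing the positive values of $\eps_n$, and let $\varphi$ be a complex solution of \eqref{eq} on $\mathcal G\cup\{0\}$. Suppose that $M(r)=\sup_{t\le r}|\varphi(t)|$ is always finite and is somewhere greater than $1$. Then $a_n>1$ and
\[
M(r)^n\le M(a_nr)\le CM(r)^n .
\]
If the same $\varphi$ serves for several $n$, then $a_n=n^\gamma$ with a common $\gamma>0$.
\end{lem}

\begin{proof}
The first inequality is immediate and gives $a_n>1$. Isolating the term with $a_n$ in \eqref{eq}, we get $pM(a_nr)\le M(r)^n+M(qa_nr)$ with $p>0$ and $0<q<1$. Apply this to $r,qr,q^2r,\dots$ until $q^ja_n\le1$. Since $M\ge1$, the second inequality follows. Iterating both gives $\log M(r)\asymp r^{\log n/\log a_n}$ as $r\to\infty$, which proves the last claim.
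\end{proof}

\begin{lem}\label{linear}
Let $\psi$ be continuous on a half-line $[x_0,\infty)$, $x_0\ge0$. If $\psi(nx)-n\psi(x)$ is bounded for two multiplicatively independent integers $n\ge2$, then $\psi(x)=cx+O(1)$.
\end{lem}

\begin{proof}
For the first value of $n$, the limit $\ell(x)=\lim_k n^{-k}\psi(n^kx)$ is continuous on $(0,\infty)$, and $\ell-\psi$ is bounded. The function $\ell(x)/x$ is invariant under multiplication by both values of $n$, so it is constant.
\end{proof}

\begin{thm}\label{Tent}
Let $\Phi(w)=\sum c_kw^k$ be entire, with $c_k\ge0$ and $c_1>0$, and bounded on $(-\infty,0]$. Suppose that $\Phi$ solves \eqref{eq}, with finitely-valued $\eps_n\ge0$, for two multiplicatively independent values of $n$. Then either $\Phi(w)=e^{c_1w}$, or $\Phi(-x^2)$ is a finite linear combination of functions $\cos\lambda x$, $\lambda\ge0$.
\end{thm}

\begin{proof}
We have $\E\eps_n=n$, so Lemma \ref{growth} gives $a_n=n^\gamma$ with $\gamma\ge1$. If $\gamma=1$, then $\eps_n=n$ and $\Phi(w)=\lim_k\Phi(w/n^k)^{n^k}=e^{c_1w}$.

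Let $\gamma>1$. By Lemmas \ref{growth} and \ref{linear} we may rescale $w$ so that $H(x)=\log\Phi(x^\gamma)-x$ is bounded on $[0,\infty)$. Fix one of the two values of $n$, and put $p_b=\p(\eps_n^{1/\gamma}=b)$. Equation \eqref{eq} becomes $nH(x)=H(nx)+\log p_n+J(x)$, where
\[
J(x)=\log\Bigl(1+\sum_{b<n}\frac{p_b}{p_n}\,e^{(b-n)x+H(bx)-H(nx)}\Bigr).
\]
Therefore
\[
H(x)=\frac{\log p_n}{n-1}+\sum_{k\ge0}n^{-k-1}J(n^kx).
\]

Suppose that $H$ is a finite combination of functions $e^{-\lambda x}$, $\lambda\ge0$, up to an error $O(e^{-\kappa x})$, where $0\le\kappa\le1$. This is true for $\kappa=0$. Then $J$ has such a representation with all $\lambda>0$ and with $\kappa$ replaced by
\[
\min_{b<n,\ p_b>0}(n-b+b\kappa)\ge\kappa+\delta,
\]
where $\delta>0$ does not depend on $\kappa$. The series for $H$ transfers the improved error to $H$. After finitely many steps we reach some $\kappa>1$. Thus
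\begin{equation}\label{expsum}
\Phi(x^\gamma)=\sum_{0\le\lambda\le1}C_\lambda e^{\lambda x}+O(e^{-\delta x}),\qquad C_1>0,
\end{equation}
with a finite sum and some $\delta>0$.

The series $B(\zeta)=\sum c_k\Gamma(\gamma k+1)\zeta^{-k}$ converges for $|\zeta|>1$, and
\[
B(\pm\xi^\gamma)=\xi\int_0^\infty e^{-\xi x}\Phi(\pm x^\gamma)\,dx,\qquad \xi>1 .
\]
With the plus sign, \eqref{expsum} shows that the right side is $\sum C_\lambda\xi/(\xi-\lambda)$ plus a function holomorphic for $\re\xi>-\delta$. With the minus sign it is holomorphic for $\re\xi>0$ and bounded by $C|\xi|/\re\xi$.

As $\gamma>1$, these formulas continue $B$ to two sectors of opening slightly greater than $\pi$, around the positive and the negative axis. The continuations agree on the overlaps, because they agree for $|\zeta|>1$, and they are bounded near $0$. So $B$ is rational, and its poles are simple and lie at the points $\lambda^\gamma>0$. One of these poles is $1$.

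Since $B(\xi^\gamma)$ is holomorphic at $\xi=0$, we have $B(e^{2\pi i\gamma}\zeta)=B(\zeta)$. All poles are positive, so $\gamma$ is an integer. The function $B(-\xi^\gamma)$ has a pole at $e^{i\pi/\gamma}$ but none in $\re\xi>0$, so $\gamma=2$. Hence the Laplace transform of $\Phi(-x^2)$ is a finite combination of functions $\xi/(\xi^2+\lambda^2)$.
\end{proof}

\section{Characterization among finitely-valued distributions}

\begin{thm}\label{Tfin}
Let $X$ be symmetric and finitely-valued, with $\p(X=0)=0$. If \eqref{main} holds for all $n$, then $X$ takes only two values.
\end{thm}

\begin{proof}
Let $A$ be the set of values, scaled so that $\max A=1$, and suppose that $A\ne\{-1,1\}$. Let $\Lambda$ be the additive group generated by $A$.

For $\lambda\in A$, the number $n-1+\lambda$ is a value of $S_n$. Since $\eps_n\le n$, for large $n$ it can be a value of $\eps_nX$ only by being a value of $\eps_n$. Then $(n-1+\lambda)\mu\in\Lambda$ for all $\mu\in A$. So $\Lambda$ is a ring. It is a lattice in the real algebra $V=\Lambda\otimes_{\mathbb Z}\mathbb R$, whose dimension we denote by $r$. Multiplication by a non-zero $\lambda\in\Lambda$ is injective on $\Lambda$. It is therefore invertible on $V$, and $\lambda\Lambda$ has finite index. Fix a positive integer $d$ belonging to $\lambda\Lambda$ for all $\lambda\in A$.

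Let $Y_s$ be the sum of a Poisson number, with mean $s\in\mathbb N$, of copies of $X$. Then $Y_s\stackrel d=\eta_sX$ with $\eta_s$ discrete and independent of $X$. By the lattice local limit theorem,
\[
s^{r/2}\,\p(Y_s=x)-Ce^{-q(x)/s}\to0\qquad(s\to\infty)
\]
uniformly in $x\in\Lambda$, where $C>0$ and $q$ is a positive definite quadratic form on $V$.

Given $y\in V$, choose non-zero $x_s\in1+d\Lambda$ with $x_s/\sqrt s\to y$ in $V$. For some $\lambda\in A$, which is fixed along a subsequence, we have $\p(\eta_s=x_s/\lambda)\ge\p(Y_s=x_s)>0$. Hence
\[
\p(Y_s=x_s\mu/\lambda)\ge\p(X=\mu)\,\p(Y_s=x_s),\qquad\mu\in A .
\]
Taking $\mu=1$ gives $x_s\in\lambda\Lambda$, and so $1/\lambda\in\Lambda$. In the limit, $q(y\mu/\lambda)\le q(y)-\log\p(X=\mu)$. Apply this to $ty$ and let $t\to\infty$ along a sequence on which $\lambda$ is constant. The additive constant disappears. Choosing $\mu\ne\pm\lambda$, we obtain:
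\begin{equation}\label{descent}
\text{for each }y\in V\text{ there is }u\in\Lambda\setminus\{0,\pm1\}\text{ with }q(yu)\le q(y).
\end{equation}

Suppose that $q(yv)=q(yv')$ for all $y$, where $v,v'\in\Lambda\setminus\{0\}$. Then multiplication by $v/v'$ is an isometry of $V$. The real number $v/v'$ is one of its eigenvalues, as one sees from the functional extending the inclusion $\Lambda\subset\mathbb R$. So $v=\pm v'$. Consequently, for almost every $y$, the set $y\Lambda$ is a lattice whose shortest non-zero vector is unique up to sign. This vector violates \eqref{descent}.
\end{proof}

\section{Behaviour of the characteristic function at the origin}

In Sections 4--6, $X$ is non-degenerate and \eqref{main} holds for all $n$. We use the notation
\[
\widehat h(z)=\int_0^\infty h(t)t^{-z-1}dt,\qquad P_n(z)=\E[\eps_n^z;\,\eps_n>0],\qquad z=\sigma+iT .
\]
Studying identically distributed forms through such transforms is Linnik's method \cite[Ch.~2]{KLR}. We repeatedly use Landau's theorem: the Mellin transform of a non-negative function or measure is singular at a finite real end point of its strip of convergence.

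Put $\omega(t)=\sup_{u\le t}|1-f(u)|>0$. Equation \eqref{eq} with $n=2$ gives $\frac32\omega(t)\le\omega(a_2t)$ for small $t$. Thus
\begin{equation}\label{crude}
a_2>1,\qquad 1-f(t)=O(t^\delta)\ \text{ for some }\delta>0 .
\end{equation}

Lemma \ref{growth} does not apply to $f$, because $|f|\le1$. The next lemma deforms a given solution into one to which it does apply. Write $\mathcal T_ah(t)=h(at)$ for $a>0$, and $\mathcal T_0=0$.

\begin{lem}\label{deform}
Let $1-g$ solve \eqref{eq} for all $n$, with $g(t)\ne0$ for small $t>0$. Let $\mathcal G$ be a subgroup of $(0,\infty)$ containing the positive values of all $\eps_n$. Let $\mathcal X$ be a complex Banach space, continuously embedded in the bounded functions on $\mathcal G\cap(0,1]$, on which multiplication and the operators $\mathcal T_a$, $a\in\mathcal G\cap(0,1]$, are continuous. Suppose that
\[
L=\E\,\mathcal T_{\eps_2/a_2}-2\mathcal T_{1/a_2}
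\]
is Fredholm on $\mathcal X$, and that $\mathcal T_ag\to0$ in $\mathcal X$ as $a\to0$ in $\mathcal G$. Then $a_n=n^\gamma$ for some $\gamma>0$ and all $n$.
\end{lem}

\begin{proof}
For $\varphi=1-h$, equation \eqref{eq} with $n=2$ and $t\le1/a_2$ reads $Lh+\mathcal T_{1/a_2}h^2=0$. By the holomorphic implicit function theorem, its solutions near $0$ lie on a finite-dimensional complex submanifold of $\mathcal X$.

The same equation expresses $h(t)$ as a polynomial in finitely many values $h(at)$ with $a<1$. So each solution extends uniquely to $\mathcal G$. The extension is bounded on bounded sets, and its values are polynomials in the original values. Hence the $h$ near $0$ whose extensions satisfy \eqref{eq} for all $n$ form the common zero set of a family of holomorphic functions on the submanifold. This is an analytic set.

This set contains $0$ and the points $\mathcal T_ag\ne0$ tending to $0$. It therefore contains a non-constant holomorphic disc $\zeta\mapsto h_\zeta$ with $h_0=0$. By the open mapping theorem, $|1-h_\zeta(t)|>1$ for some $\zeta$ and $t$. Now apply Lemma \ref{growth}.
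\end{proof}

The renewal argument in the next proof is of the kind used in \cite{DL}.

\begin{lem}\label{asym}
There are $0<\alpha\le2$ and $|\theta|<\pi/2$ such that, after a change of scale of $X$, we have $1-f(t)\sim e^{i\theta}t^\alpha$ as $t\downarrow0$.
\end{lem}

\begin{proof}
Put $g_0=1-f$ and $\alpha=\sup\{s\le2:\E|X|^s<\infty\}$. By Fubini's theorem and \eqref{crude}, $\alpha>0$ and
\begin{equation}\label{absmom}
\widehat{\re g_0}(z)=-\Gamma(-z)\cos(\pi z/2)\,\E|X|^z,\qquad0<\sigma<\alpha,
\end{equation}
and $\alpha$ is the right abscissa of convergence of the left side.

If $\alpha>1$, then $\E X=0$. Indeed, $\eps_n/n$ is tight by the law of large numbers, and any limit $R$ satisfies $RX\stackrel d=\E X$, with $R$ independent of $X$. For $\E X\ne0$ this makes $X$ degenerate. Thus in all cases $g_0(t)=O(t^s)$ for every $0<s<\alpha$.

We have
\begin{equation}\label{lin}
|g_0(t)-n^{-1}\E g_0(\eps_nt)|\le n|g_0(t)|^2 .
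\end{equation}
So $(P_n-n)\widehat{\re g_0}$ is holomorphic for $0<\sigma<2\alpha$. By Landau's theorem $\widehat{\re g_0}$ has a pole at $\alpha$, and hence $P_n(\alpha)=n$. By convexity, $P_n'(\alpha)>0$.

The positive values of the $\eps_n$ do not all lie in one group $q^{\mathbb Z}$. Otherwise Lemma \ref{deform} applies to $g_0$ with $\mathcal X=\ell^\infty$. Here $L$ is a polynomial in the one-sided shift with no zeros on the unit circle, so it is Fredholm. But then $2^\gamma$ and $3^\gamma$ both belong to $q^{\mathbb Z}$, which is impossible.

Let $\mu_n$ be the law of $\log\eps_n$ under the probability weights $\eps_n^\alpha/n$. Let $\mu$ be a mixture of the $\mu_n$, $n\ge2$, with positive weights decreasing sufficiently fast. Then $\mu$ is non-arithmetic and has a finite positive mean. By \eqref{lin}, the function $A(y)=e^{\alpha y}g_0(e^{-y})$ satisfies $A=\mu*A+B$, where $B$ is continuous and $O(e^{-\delta|y|})$.

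Also $|A(y)|\le Ce^{\alpha y/2}$, and $\int e^{-\alpha y/2}\mu(dy)<1$ because $P_n(\alpha/2)\le\sqrt n$. Hence $A=\sum_{k\ge0}\mu^{*k}*B$. By the key renewal theorem on the line \cite{AMN}, $A(y)$ has a finite limit $c$ as $y\to\infty$. Finally, $\re c>0$, since $\widehat{\re g_0}$ has a pole at $\alpha$.
\end{proof}

From now on the scale is that of Lemma \ref{asym}. As in the theory of weak stability \cite{MOU}, a stable law turns out to be a scale mixture of $X$.

\begin{lem}\label{real}
We have $\p(X=0)=0$. There are a random variable $R>0$ and a continuous real function $\varphi$, which solves \eqref{eq} for all $n$ and is uniformly H\"older on $[1,\infty)$, such that
\begin{equation}\label{R}
|\varphi|\le1,\qquad1-\varphi(t)\sim t^\alpha\ \ (t\downarrow0),\qquad\E\varphi(Rt)=e^{-t^\alpha}.
\end{equation}
If $\theta=0$, then $\varphi=f$. If $\theta\ne0$, then $\varphi(\infty)=0$, and $\varphi(e^\zeta)$ extends holomorphically to $|\im\zeta|<|\theta|/\alpha$ with boundary values $f(\pm e^y)$ at $y\pm i\theta/\alpha$.
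\end{lem}

\begin{proof}
By Lemma \ref{asym}, $S_n/n^{1/\alpha}$ converges to a non-degenerate stable law. So $\eps_n/n^{1/\alpha}$ is tight, and a subsequential limit $R$ satisfies $\E f(Rt)=\exp(-e^{i\theta}t^\alpha)$. Since $RX$ has no atoms, $R>0$ and $X\ne0$ almost surely. Also $\E R^s<\infty$ for $0<s<\alpha$. Taking Mellin transforms gives the following cancellation rule: a bounded continuous $h$ with $h(t)=O(t^\delta)$ and $\E h(Rt)\equiv0$ vanishes identically.

If $\theta=0$, this rule shows that $\im f=0$, and we take $\varphi=f$.

Let $\theta\ne0$, and let $u$ be the bounded harmonic function in the strip with the stated boundary values. Comparing boundary values gives $\E u(\zeta+\log R)=\exp(-e^{\alpha\zeta})$. The Poisson kernel of a strip decays exponentially, so $1-u=O(e^{\delta\re\zeta})$. By interior gradient estimates, the cancellation rule applies to $\bar\partial u$ on each interior horizontal line. Hence $u$ is holomorphic.

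Put $\varphi(t)=u(\log t)$. The equations \eqref{eq} pass from the boundary to the interior. By the Phragm\'en--Lindel\"of principle, $(1-u)e^{-\alpha\zeta}$ is bounded. It tends to $1$ as $\re\zeta\to-\infty$ on both edges, and hence inside. Finally, $\varphi(t)=\E\int_0^\infty\cos(tvX)k(v)\,dv$ for a probability density $k$. So $\varphi$ is real, H\"older, and tends to $0$ by the Riemann--Lebesgue lemma.
\end{proof}

Put $g=1-\varphi$ and $m=\widehat g$. Since $g^k=\sum_{j=1}^k(-1)^{j-1}\binom kj(1-\varphi^j)$, we have
\begin{equation}\label{powers}
g(t)^k=\int g(at)\,\nu_k(da),\qquad\widehat{g^k}=Q_km,\qquad Q_k=\sum_{j=1}^k(-1)^{j-1}\binom kjP_j .
\end{equation}
Here $\nu_k$ is a finitely supported signed measure on $(0,\infty)$.

\begin{lem}\label{nozero}
All positive moments of $R$ are finite. The function $m$ is meromorphic for $\sigma>0$, and
\begin{equation}\label{mR}
m(z)\,\E R^z=-\Gamma(-z/\alpha)/\alpha .
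\end{equation}
In particular, $m$ has no zeros, its real poles are the simple poles $\alpha,2\alpha,\dots$, and its other poles are zeros of $\E R^z$.
\end{lem}

\begin{proof}
The function $\widehat{g^k}$ is holomorphic for $0<\sigma<k\alpha$. It is positive on $(0,k\alpha)$ and tends to infinity at $k\alpha$. By \eqref{powers}, $m$ is meromorphic, has no positive zeros, and has a pole at each $k\alpha$. Formula \eqref{mR} holds for $0<\sigma<\alpha$ by \eqref{R}, and it continues $\E R^z$ analytically along the whole positive axis. Landau's theorem finishes the proof.
\end{proof}

\section{Poles of the Mellin transform}

The functions $Q_k$ may have infinitely many zeros in a vertical strip. We now show that only finitely many of them are poles of $m$. There are two cases.

\smallskip
\emph{Case A: $\eps_n>0$ almost surely for every $n$.}

\emph{Case B: $\p(\eps_n=0)>0$ for some $n$.}
\smallskip

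In Case B, equation \eqref{eq} excludes $\varphi(\infty)=0$, so $\varphi=f$. Some $S_n$ has an atom, so the total mass $w$ of the atoms of $X$ is positive. Relation \eqref{main} with $n=2$ gives $w^2\ge w$. Thus $X$ is symmetric and purely discrete. The next lemma gives a substitute for this in Case A.

\begin{lem}\label{half}
In Case A the function $1/m$ is entire, and there are $c,\beta>0$ with the following properties. The least value of $\eps_n^\beta$ is $n$. The function $F(x)=\varphi(cx^{1/\beta})$ extends holomorphically to $\re x>0$, where $|F(x)|\le\min(1,Ce^{-\re x})$. On the positive axis,
\begin{equation}\label{gap}
F(x)=pe^{-x}+O(e^{-(1+\delta)x}),\qquad p,\delta>0 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq} and \eqref{R}, $\E\varphi(Rt)^2=\E\exp(-\eps_2^\alpha t^\alpha)$. Hence
\[
\E R^{-s}\int_0^\infty\varphi(t)^2t^{s-1}dt<\infty\qquad\text{for all }s>0 .
\]
Together with H\"older continuity, this shows that $\varphi$ decays faster than any power. Also $\E R^z$ is entire, and by \eqref{mR} so is $1/m$. For $\sigma<0$ we have $m=-\widehat\varphi$.

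Let $b_n$ be the least value of $\eps_n$, and let $p_n$ be its probability. Put $N(t)=\sup_{u\ge t}(u/t)^\kappa|\varphi(u)|$. This function is continuous, non-increasing, positive near $0$, and tends to $0$. For large $\kappa$, equation \eqref{eq} gives
\[
p_nN(b_nt)\le N(t)^n+\tfrac12p_nN(b_nt).
\]
If $b_n\le1$, then $N$ would omit all small positive values. So $b_n>1$, and iteration gives $|\varphi(t)|\le\exp(-ct^{\beta_n})$ for large $t$, where $\beta_n=\log n/\log b_n$. In the other direction,
\begin{equation}\label{low}
|\varphi(t)|^n\le\sup_{u\ge b_nt}|\varphi(u)| .
\end{equation}
Iterating this as well, we see that $\liminf_{t\to\infty}t^{-\beta_n}\log(1/|\varphi(t)|)$ is positive and finite. Thus $\beta_n=\beta$ does not depend on $n$. Choose $c$ so that $\liminf x^{-1}\log(1/|F(x)|)=1$. Letting $n\to\infty$ in \eqref{low} gives $|F(x)|\le e^{-x}$.

For $G(x)=e^xF(x)$ and some $\delta>0$ we now have
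\[
|G(x)^n-p_nG(nx)|\le(1-p_n)e^{-2\delta x},\qquad n=2,3 .
\]
The open set $U=\{x>0:|G(x)|>e^{-\delta x/3}\}$ is non-empty. On $U$ the last inequality gives $|G(nx)|\ge|G(x)|^n$, so $2U\cup3U\subset U$. Ratios of consecutive numbers of the form $2^i3^j$ tend to $1$, and therefore $U$ contains a half-line. Far out on this half-line $G>0$, and
\[
n\log G(x)=\log G(nx)+\log p_n+O(e^{-\delta x}),\qquad n=2,3 .
\]
By Lemma \ref{linear} and the choice of $c$, $\log G$ is bounded there. Iterating the relation for $n=2$ proves \eqref{gap} with $p=p_2$.

For large $x$, the function $H=\log(G/p)$ satisfies
\[
H(x)=\tfrac12H(2x)+\tfrac12\log\Bigl(1+\sum_{b>2}\frac{\p(\eps_2^\beta=b)}p\,e^{(2-b)x+H(bx)-H(2x)}\Bigr).
\]
If $x_1$ is large, the right side is a contraction of the unit ball in the supremum norm. This is true both for functions on $(x_1,\infty)$ and for holomorphic functions on $\re x>x_1$. So $F$ extends to this half-plane with the asserted bounds, and the equations $F(x)^n=F_n(x):=\E F(\eps_n^\beta x)$ persist there.

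The functions $F_2$ and $F_3$ are holomorphic for $\re x>x_1/2$, and $F_3^2=F_2^3$. Hence $F_3/F_2$ continues $F$ holomorphically to that half-plane, and $|F|^2=|F_2|\le1$. Repeating this step, we exhaust $\re x>0$.
\end{proof}

For the rest of this section, in Case A, we replace $\varphi,\eps_n,\alpha$ by $F,\eps_n^\beta,\alpha/\beta$, and change $g,m,\nu_k,Q_k$ accordingly. This only rescales the poles of $m$. Define $D$ by
\[
m(z)=-\Gamma(-z)D(z)\ \text{ in Case A},\qquad m(z)=-\Gamma(-z)\cos(\pi z/2)D(z)\ \text{ in Case B}.
\]
A \emph{strip} will mean a closed vertical strip of finite width. In a strip, $|\Gamma(-z)|\asymp|T|^{-\sigma-1/2}e^{-\pi|T|/2}$ as $|T|\to\infty$.

Let $Q\not\equiv0$ be a finite sum $\sum c_aa^z$ with $a>0$. Its vertical translates form a normal family with no zero limit. So the functions $\log|Q(\cdot+iT)|$ are bounded in $L^1_{\rm loc}$. The sub-mean value inequality for $\log|H|$ then gives
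\begin{equation}\label{div}
|H(z)|\le C\max_{|w-z|\le\eta}|Q(w)H(w)|
\end{equation}
for every $H$ holomorphic on this disc. Here $C$ depends only on $Q$, $\eta$ and a strip containing $z$.

The next lemma adapts Littlewood's observation that the Riemann hypothesis implies the Lindel\"of hypothesis. Its point is that $K$ does not depend on $k$.

\begin{lem}\label{lindelof}
There is $K$ such that, for every $k$ and every strip inside $0<\sigma<k\alpha$,
\[
|Q_k(z)D(z)|\le|T|^K\quad\text{and}\quad|1/D(z)|\le|T|^K
\]
in that strip for all large $|T|$.
\end{lem}

\begin{proof}
By conjugation it is enough to consider $T>0$. Let $T_j\to\infty$, and put
\[
u_j(z)=\frac{\log|D(z+iT_j)|}{\log T_j}.
\]
We show that a subsequence converges in $L^1_{\rm loc}$ to a constant, bounded independently of the sequence $(T_j)$. The lemma then follows from the sub-mean value inequality, applied to the holomorphic functions $Q_kD$ and $1/D$.

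We use the following compactness theorem \cite[Thm.~4.1.9]{H}. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$.

Suppose that $QD$ is holomorphic and polynomially bounded at large heights in a strip, with $Q$ as above. Then in that strip $u_j$ differs from such a sequence by a term tending to $0$ in $L^1_{\rm loc}$. Since $D$ has no non-real zeros, $u_j$ is also superharmonic on any bounded set for large $j$. So every $L^1_{\rm loc}$ limit of the $u_j$ is harmonic.

\emph{Case B.} By \eqref{powers}, $Q_kD$ is polynomially bounded at large heights in strips inside $0<\sigma<k\alpha$. For $0<\sigma<\alpha$, formula \eqref{absmom} shows that $D(z)=\E|X|^z$ is an absolutely convergent Dirichlet series. Its vertical translates form a normal family with no zero limit, so $u_j\to0$ in $L^1_{\rm loc}$ there. A diagonal subsequence therefore converges on $\sigma>0$ to a harmonic function, which must be $0$.

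\emph{Case A.} For $\re s>0$ put
\[
\Delta(s)=D(-s)=\frac1{\Gamma(s)}\int_0^\infty F(x)x^{s-1}dx .
\]
Turn the path to the ray $\arg x=\arg s$. The bound $|F(x)|\le Ce^{-\re x}$ and Stirling's formula give
\begin{equation}\label{up}
|\Delta(s)|\le C|s|^{1/2},\qquad\re s\ge1 .
\end{equation}
As $\Delta$ has no zeros, $\ell=\log(\Delta/p)$ is holomorphic. By \eqref{gap}, $\ell(s)=O((1+\delta)^{-s})$ for real $s\to\infty$. By \eqref{up}, $C+\frac12\log s-\ell(s)$ has positive real part, so $\ell(s)=O(|s|^2)$ for $\re s\ge2$. The Phragm\'en--Lindel\"of principle in the two quadrants now yields
\[
|\ell(s)|\le C|s|^2(1+\delta)^{-\re s},\qquad\re s\ge2 .
\]
Fix $\eta>0$ with $e^{4\eta}<1+\delta$. Shifting the path to $\im v\to-\infty$, we obtain
\[
\int_{-\infty}^\infty\ell(s+iv)\Bigl(\frac{\sin\eta v}v\Bigr)^4dv=0,\qquad\re s\ge2 .
\]
Take real parts, and estimate the part $|v|>1$ by \eqref{up}. We find a constant $K_0$, depending only on $\eta$, such that
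\begin{equation}\label{down}
\liminf_j\,\max_{|v|\le1}u_j(\sigma+iv)\ge-K_0\qquad\text{for every }\sigma\le-2 .
\end{equation}
On $\sigma<-1$ the $u_j$ are harmonic and locally bounded above. By \eqref{down} and Harnack's inequality they are locally bounded there.

For $\sigma<k\alpha$ we have $(Q_k-Q_{k+1})m=\widehat{Fg^k}$. Since $\re g\ge0$, Schwarz's lemma gives $|g(re^{i\psi})|\le2g(r)/\cos\psi$. Integrating along the ray $\psi=-\pi/2+1/T$, we get, for large $T$ and locally uniformly in $\sigma<k\alpha$,
\[
|(Q_k-Q_{k+1})(z)D(z)|\le CT^{k+2|\sigma|+2}.
\]
So a diagonal subsequence of $u_j$ converges on the whole plane to a harmonic function $u$. Taking the least admissible $k$ for each $\sigma$, we see that $u\le C(1+|\sigma|)$. Hence $u$ is affine. By \eqref{up} and \eqref{down}, it is a constant in $[-K_0,1/2]$.
\end{proof}

\begin{lem}\label{expansion}
The function $m$ has finitely many poles in each region $0<\sigma\le N$. As $t\downarrow0$,
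\begin{equation}\label{ser}
g(t)\sim\sum_zt^z\pi_z(\log t),
\end{equation}
where $z$ runs over the poles in $\sigma>0$ and the $\pi_z$ are non-zero polynomials. This means that, for every $N$, the terms with $\re z\le N$ approximate $g$ to within $O(t^N)$.
\end{lem}

\begin{proof}
By Mellin inversion,
\[
g(t)^k=\frac1{2\pi i}\int_{\re z=k\alpha-1}Q_k(z)m(z)t^z\,dz .
\]
If $k\alpha>j+K+2$, Lemma \ref{lindelof} allows us to apply $t\,d/dt$ up to $j$ times under the integral sign, and all the results are $O(|t|^{k\alpha-1})$. In Case A this holds uniformly for $|\arg t|\le\pi/2$. There $g^k$ and $g^{k+1}$, and hence $g$, extend continuously to the closed half-plane.

Put $h(t)=g(-it)$ in Case A and $h=g$ in Case B. Then $\widehat h=e^{-i\pi z/2}m$ or $\widehat h=m$, respectively.

We claim that $h$ has no zeros in some interval $(0,t_0)$. This is clear in Case B. In Case A, suppose that $F(-i\tau)=1$. Since $|F|\le1$ and $\eps_n$ takes the value $n$, equation \eqref{eq} gives $F(-in\tau)=1$ for all $n$. If there were arbitrarily small such $\tau>0$, then $F$ would equal $1$ on a boundary ray, and hence everywhere. This proves the claim. Being a continuous root of arbitrarily smooth non-vanishing functions, $h$ is infinitely differentiable on $(0,t_0)$.

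Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $[0,t_0)$. The function $\int(\chi h)(at)\,\nu_k(da)$ is smooth on $(0,\infty)$, vanishes for large $t$, and equals $h^k$ near $0$. Fix $N$ and $j$, and take $k$ large. Integration by parts gives
\begin{equation}\label{decay}
Q_k(z)\widehat{\chi h}(z)=O(|T|^{-j}),\qquad\alpha/4\le\sigma\le N+1 .
\end{equation}

The function $W=1/\widehat h$ is holomorphic for $\sigma>0$. By Lemma \ref{lindelof}, it is $O(T^{K+N+2})$ in this strip as $T\to+\infty$. The difference $\widehat h-\widehat{\chi h}$ is also holomorphic for $\sigma>0$. Therefore
\[
W\,\widehat{\chi h}=1-W\,(\widehat h-\widehat{\chi h})
\]
is holomorphic and equals $1$ at every pole of $m$. But for $j>K+N+2$, \eqref{div} and \eqref{decay} show that it tends to $0$ as $T\to+\infty$, uniformly for $\alpha/2\le\sigma\le N$. The poles are symmetric about the real axis and have $\sigma\ge\alpha$, so the first assertion follows.

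By \eqref{div}, the function $m$ in Case A, and $\widehat{\chi g}$ in Case B, now decays faster than any power of $|T|$ in each strip inside $\sigma\ge\alpha/2$. Moving the line of Mellin inversion to the right gives \eqref{ser}.
\end{proof}

\section{The form of the characteristic function}

We return to the original variable of Section 4. Lemma \ref{expansion} is unaffected by this change.

\begin{thm}\label{Tform}
Let $X$ be non-degenerate and satisfy \eqref{main} for all $n$. Then $\p(X=0)=0$ and, with the scale and notation of Lemmas \ref{asym} and \ref{real},
\[
f(t)=\Phi(-e^{i\theta}t^\alpha)\quad(t\ge0),\qquad\Phi(w)=\sum_{k\ge0}\frac{w^k}{k!\,\E R^{k\alpha}} .
\]
The function $\Phi$ is entire, is bounded on the negative axis, and satisfies $\Phi(w)^n=\E\Phi(\eps_n^\alpha w)$ for all $n$. If $\theta\ne0$, then $\Phi(-\infty)=0$.
\end{thm}

\begin{proof}
We first bound the moments of $R$. Let $\mathcal X_N$ be the space of functions on $(0,1]$ with finite norm $\sup|h(t)|t^{-N}$. On it, $\|\mathcal T_a\|\le a^N$. The operator $L$ of Lemma \ref{deform} is a positive multiple of the identity plus a combination of operators $\mathcal T_a$ with $a<1$. So $L$ is invertible on $\mathcal X_N$ for large $N$.

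Let $\mathcal X$ be spanned by $\mathcal X_N$ and all non-empty products of the functions $t^z\log^it$, where $z$ occurs in \eqref{ser}, $\re z\le N$ and $i\le\deg\pi_z$. Then $\mathcal X_N$ is an ideal of finite codimension in $\mathcal X$, so $L$ is Fredholm on $\mathcal X$. By \eqref{ser}, $\mathcal T_ag\to0$ in $\mathcal X$. Lemma \ref{deform}, with $\mathcal G=(0,\infty)$, gives $a_n=n^\gamma$.

By \eqref{mR}, the coefficient of $t^{k\alpha}$ in \eqref{ser} is $(-1)^{k-1}/(k!\,\E R^{k\alpha})$. Comparing the coefficients of $t^{k\alpha}$ in \eqref{powers}, we get
\[
k!\,\E R^{k\alpha}=|Q_k(k\alpha)|\le2^kk^{\gamma\alpha k}.
\]
Thus $\log|\E R^z|\le C|z|\log|z|$ for large $|z|$ in the right half-plane, and $\E R^z$ is bounded on the line $\sigma=1$. Carleman's formula \cite[\S3.7]{T} shows that its zeros with $\sigma\ge2$ satisfy
\[
\sum_{|z|\le r}\re\frac1{z-1}=O(\log r).
\]
A progression $\{w+k\alpha:k\ge k_0\}$ contributes $\alpha^{-1}\log r+O(1)$ to this sum. So only finitely many horizontal lines can contain such a progression of zeros.

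We use this to exclude non-real exponents. Write \eqref{ser} as $t^\alpha(1+v)$. The exponents of the formal series $v$ have real parts at least some $\delta>0$. The expansion of $g^k$ is
\[
t^{k\alpha}\sum_j\binom kjv^j .
\]
Suppose that a non-real exponent $w$ occurs in some $v^j$. It occurs in only finitely many of these powers, so the coefficient of $t^{k\alpha+w}$ in $g^k$ is a non-zero polynomial in $k$ and $\log t$. By \eqref{powers}, the exponent $k\alpha+w$ then occurs in $g$ for all large $k$. By Lemma \ref{nozero} it is a zero of $\E R^z$.

Consequently the exponents of all the powers $v^j$ together have only finitely many imaginary parts. If the largest imaginary part in $v$ were $\tau>0$, then $j\tau$ would occur in $v^j$ for every $j$, a contradiction. By conjugation, all exponents are real.

Thus $\varphi(t)$ has the asymptotic series $\Phi(-t^\alpha)$. The function $\Phi$ is entire because $\E R^{k\alpha}\ge(\E R^\alpha)^k$. It satisfies the stated equations because their Taylor coefficients agree. The difference $d(t)=\varphi(t)-\Phi(-t^\alpha)$ is $O(t^N)$ for every $N$. On each bounded interval, the equation for $n=2$ gives $|d(t)|\le C\sup_{u\le qt}|d(u)|$ with $q<1$. Iterating, we obtain $d=0$. The remaining assertions follow from Lemma \ref{real}.
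\end{proof}

\section{Characterization by two identities}

If the variance is finite, Sections 4--6 are not needed, and two values of $n$ already leave the normal law as the only solution with infinite support.

\begin{thm}
Let $\E X^2<\infty$, and let \eqref{main} hold for two multiplicatively independent values of $n$, for example $2$ and $3$. Then $X$ is centred normal or finitely-valued.
\end{thm}

\begin{proof}
Let $X$ be non-degenerate, and fix one of the two values of $n$. If $\E X\ne0$, then $\E\eps_n=n$ and $\E S_n^2\ge n^2\E X^2$, which is impossible. So $\E X=0$ and $P_n(2)=n$. By convexity, $P_n$ is strictly increasing on $[2,\infty)$.

Suppose that $s_0=\sup\{s:\E|X|^s<\infty\}$ is finite. For $\sigma>1$ we have, locally uniformly in $z$,
\[
\Bigl||S_n|^z-\sum_i|X_i|^z\Bigr|\le C\sum_{i\ne j}|X_i|^{\sigma-1}|X_j| .
\]
So $(P_n(z)-n)\E|X|^z$ extends holomorphically to $1<\sigma<s_0+1$. By Landau's theorem, $\E|X|^z$ has a pole at $s_0$, and $P_n(s_0)=n$. Then $s_0=2$, and the pole contradicts $\E X^2<\infty$. Hence all moments are finite.

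The numbers $c_k=\E X^k/k!$ satisfy
\[
(P_n(k)-n)c_k=\sum_{\substack{k_1+\dots+k_n=k\\ k_i<k}}c_{k_1}\cdots c_{k_n},\qquad k\ge3 .
\]
By induction the odd moments vanish. The series $\sum_{k\ge1}c_kt^k$ is majorized by the analytic solution $Y$, with $Y(0)=0$, of
\[
Y=c_2t^2+C\bigl((1+Y)^n-1-nY\bigr),\qquad C=1/(P_n(3)-n).
\]
So $\E e^{tX}$ is finite near $0$. Since $a_n>1$, relation \eqref{main} shows that it is finite everywhere. Now apply Theorem \ref{Tent} to $\Phi(w)=\sum c_{2k}w^k$, with the factors $\eps_n^2$, and note that $f(t)=\Phi(-t^2)$.
\end{proof}

\end{document}
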